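# An Additive Shift: A Short Proof of the MLR-SNet Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shu et al. support their learned learning rate (LR) schedule, MLR-SNet, with a convergence theorem for stochastic gradient descent (SGD) under the Polyak–Łojasiewicz (PL) condition. Existing proofs of such results either expand the error recursion into a sum of products or divide the run into two phases. We give a proof that needs neither. Once an affine function of the current LR is subtracted from the expected error, the remainder contracts at every step, and this is checked in one line. The final error is therefore at most a weighted average of the initial error and an explicit noise floor. This bound implies the theorem of Shu et al. over its whole parameter range, with the constants that their proof yields. It also removes an exponential factor and a logarithm from their noise term.

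## 1 Introduction

MLR-SNet [1] is a recurrent network that sets the LR of SGD. Its authors model its output as a schedule that is multiplied at each step by an arbitrary factor from an interval $[a,b]$. Their main theorem [1, Theorem 1] bounds the error of the last iterate for every such schedule, on smooth PL objectives. We reprove that theorem here. The other two theorems of [1], which drop the PL condition, are not our subject.

The standard descent argument reduces the theorem to the recursion

$$\delta_{t+1}\le(1-x_t)\,\delta_t+c\,x_t^2, \tag{1}$$

where $\delta_t$ is the expected error, $x_t$ is the rescaled LR, and $c$ measures the noise. The difficulty lies in solving (1) when $x_t$ decays geometrically. This paper makes two contributions.

(i) If $x_t\le x_{t-1}\le(1+\varepsilon)x_t$, we observe that (1) implies

$$\delta_{t+1}-c(x_t+\varepsilon)\le(1-x_t)\big[\delta_t-c(x_{t-1}+\varepsilon)\big]. \tag{2}$$

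This recursion has no additive term, so there is no accumulated noise to estimate.

(ii) We show that each of the two terms of the resulting bound is at most the corresponding term in the theorem of [1].

Section 2 discusses earlier proofs. Section 3 states the theorem and the sharper lemma behind it. Section 4 compares the arguments and examines the hypotheses, and Section 5 concludes. The Appendix contains the whole proof, which uses no result from the cited papers.

## 2 Related Work

**SGD under the PL condition.** Polyak [2] used this condition to prove linear convergence of gradient descent. Recursion (1) combines it with the descent argument of Ghadimi and Lan [3]. For a constant LR, SGD is known to converge linearly to a noise floor proportional to the LR; see Karimi et al. [4] and [5, Appendix C]. Our derivation of (1) is the usual one.

**Geometrically decaying LRs.** Li et al. [6] analyzed exactly exponential schedules by expanding (1) and bounding each summand, which gives a noise term of order $\ln^2T/T$. The proof in [1] follows the same route with variable decay factors. Vaswani et al. [7] obtained similar bounds under strong convexity. The order $\ln T/T$ is also known: Wang et al. [8] proved it for step decay on smooth strongly convex problems, and Jiang et al. [9] for exponential schedules under the PL condition.

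**Comparison sequences.** Bounding a recursion by an explicit sequence goes back to Chung [10]. The customary sequence is a constant multiple of the LR, as in [11, Lemma 3.1]. The work closest to ours is the generalized Chung lemma of Jiang et al. [9, Theorem 2.1], whose proof also contracts the difference between the error and a comparison sequence. Their framework allows a varying multiplier. For exponential schedules, however, they apply it to an initial part of the run and treat the rest with an extension lemma [9, Lemma 2.5]. The comparison principle is thus not ours. What we add is the choice $c(x_t+\varepsilon)$, which works for the entire run and which we have not seen used before.

## 3 Convergence Analysis

We consider the iteration $w_{t+1}=w_t-\alpha_tv_t$, $t=1,\dots,T$, from a fixed point $w_1\in\mathbb R^d$. Let $f^*=\inf f>-\infty$ and $\delta_t=\mathbb Ef(w_t)-f^*$. Write $\mathbb E_t$ for expectation given everything before $v_t$ is drawn. The assumptions are those of [1].

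**(A1)** $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.

**(A2)** For some $\mu>0$ and all $w$, $\ \frac12\|\nabla f(w)\|^2\ge\mu(f(w)-f^*)$.

**(A3)** $\mathbb E_tv_t=\nabla f(w_t)$ and $\mathbb E_t\|v_t-\nabla f(w_t)\|^2\le\kappa\|\nabla f(w_t)\|^2+\sigma$, where $\kappa,\sigma\ge0$.

As in the proof in [1], the LRs are non-random; Section 4.3 discusses random ones. We exclude constant $f$, for which the theorem is trivial.

### 3.1 The Existing Guarantee

**Theorem 1** ([1, Theorem 1]). *Assume (A1)–(A3). Let $0<M<N\le T$, $a=(M/T)^{1/T}$, $b=(N/T)^{1/T}$ and $K\ge1/a$. Let $\alpha_0=(L(1+\kappa))^{-1}$ and $\alpha_t=\beta_t\alpha_{t-1}$ with $a\le\beta_t\le b$. Then*

$$\delta_{T+1}\le C(M)\exp\Big(-\frac{\mu T}{KL(1+\kappa)\ln(T/M)}\Big)\delta_1+\frac{L\sigma}{2}\cdot\frac{2K^2C(M)\ln^2(T/M)\,(N/M)^2}{e^2\mu^2(1-M/N)\,T},$$

*where $C(M)=\exp\big(\frac{\mu M}{KL(1+\kappa)\ln(T/M)}\big)$.*

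The printed statement in [1] omits the factor $L\sigma/2$. That factor appears in the expanded recursion of their proof and is lost in the last display. The statement is false without it (Section 4.2). The condition $T\ge3$ of [1] is not needed.

### 3.2 The Proposed Bound

We deduce Theorem 1 from a statement that involves neither $M$, $N$ nor $K$.

**Lemma 1.** *Assume (A1)–(A3) and $\alpha_0\le(L(1+\kappa))^{-1}$. Suppose that for some $\varepsilon\ge0$,*

$$0<\alpha_t\le\alpha_{t-1}\le(1+\varepsilon)\alpha_t,\qquad t=1,\dots,T.$$

*Then $P=\prod_{t=1}^T(1-\mu\alpha_t)$ lies in $[0,1]$, and*

$$\delta_{T+1}\le P\,\delta_1+(1-P)\,\frac{L\sigma}{2\mu^2}\,(\mu\alpha_T+\varepsilon). \tag{3}$$

For $\varepsilon=0$ this is the familiar bound for a constant LR. A decaying schedule thus reaches the noise floor of its last LR, plus a term proportional to its fastest relative decay.

## 4 Further Analysis

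### 4.1 Why the Shift Shortens the Proof

All the proofs under comparison share (1). From there, [1] and [6] expand the recursion, bound every tail sum $\sum_{i>t}\alpha_i$, and convert the resulting exponentials into powers, summand by summand. The proof in [1] then sums a further geometric series and estimates its denominator.

A comparison with $c\lambda x_t$, for constant $\lambda$, avoids the expansion. But its induction step requires

$$\lambda(1-x_t)(x_{t-1}-x_t)\le(\lambda-1)x_t^2 .$$

A geometric schedule has decrements of size $\varepsilon x_t$, so this fails once $x_t$ falls well below $\varepsilon$, and a second phase is needed. Adding $\varepsilon$ to the comparison sequence supplies an extra decrease of $\varepsilon x_t$ at each step, which pays for the decrement. The whole analysis of (1) becomes the single line (6) below.

The rest of the Appendix substitutes the schedule and weakens (3) to the particular closed form of [1]. Before the noise term is weakened, it gives

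$$\delta_{T+1}\le\exp\Big(-\frac{\mu\alpha_0(T-M)}{K\ln(T/M)}\Big)\delta_1+\frac{L\sigma}{2\mu^2}\cdot\frac{\mu\alpha_0N+K\ln(T/M)}{T}. \tag{4}$$

The first term equals that of Theorem 1. The second has one logarithm instead of two, no factor $C(M)$, and no singularity as $N\to M$. When $M$ and $N$ are proportional to $T$, as suggested in [1], the noise term of Theorem 1 grows exponentially in $T$, whereas that of (4) stays bounded.

### 4.2 Why the Factor $L\sigma/2$ Is Restored

Let $\xi_t$ be independent uniform signs. Take $f(w)=w^2/2$ and $v_t=w_t+\sqrt\sigma\,\xi_t$. The last step alone gives $\delta_{T+1}\ge\sigma\alpha_T^2/2$, which is unbounded in $\sigma$. The bound printed in [1] does not depend on $\sigma$, so it cannot hold in general.

### 4.3 Random LR Schedules

Suppose that $\alpha_t$ is random but is chosen before $v_t$ is drawn. Inequality (5) below still holds, and $\alpha_0a^t\le\alpha_t\le(N/M)\alpha_0a^t$. Hence (1) holds with $x_t=\mu\alpha_0a^t$ and $c=(N/M)^2L\sigma/(2\mu^2)$. The same shift then gives (4) with the noise term

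$$\frac{L\sigma}{2\mu^2}\Big(\frac NM\Big)^2\,\frac{\mu\alpha_0M+K\ln(T/M)}{T}.$$

Arbitrary dependence on the current sample cannot be allowed. Take $f(w)=w^2/2$, $w_1\ne0$ and $v_t=(1+\sqrt\kappa\,\xi_t)w_t$, with $\sqrt\kappa=(b+a)/(b-a)$. Let $\beta_t=a$ if $\xi_t=1$, and $\beta_t=b$ otherwise. Then $\mathbb E_t[\alpha_tv_t]=0$, so $\mathbb Ew_{T+1}=w_1$ and $\delta_{T+1}\ge\delta_1$. Yet (A3) holds for every $\sigma>0$, and the bound of Theorem 1 is below $\delta_1$ for small $\sigma$.

## 5 Conclusion and Discussion

The convergence theorem for MLR-SNet follows from the one-step contraction (2), which also gives a sharper bound. The contraction uses only recursion (1) and a bound on the ratios of consecutive LRs. It therefore applies to any method whose error satisfies (1).

## Appendix: Proofs

Throughout, $x_t=\mu\alpha_t$ and $c=L\sigma/(2\mu^2)$. By (A1) and (A2),

$$0\le f\big(w-\nabla f(w)/L\big)-f^*\le(1-\mu/L)(f(w)-f^*).$$

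Since $f$ is not constant, this gives the standard fact $\mu\le L$. Hence $0<x_t\le1$ and $P\in[0,1]$.

### A.1 Proof of Lemma 1

By (A1), (A3) and $L(1+\kappa)\alpha_t\le1$,

$$\begin{aligned}\mathbb E_tf(w_{t+1})&\le f(w_t)-\alpha_t\|\nabla f(w_t)\|^2+\frac{L\alpha_t^2}{2}\big((1+\kappa)\|\nabla f(w_t)\|^2+\sigma\big)\\&\le f(w_t)-\frac{\alpha_t}{2}\|\nabla f(w_t)\|^2+\frac{L\sigma}{2}\alpha_t^2.\end{aligned}\tag{5}$$

Applying (A2) and taking expectations gives (1).

Put $s_t=x_t+\varepsilon$. Since $0\le x_{t-1}-x_t\le\varepsilon x_t$,

$$(1-x_t)s_{t-1}+x_t^2=s_{t-1}-\varepsilon x_t-x_t(x_{t-1}-x_t)\le s_t. \tag{6}$$

By (1) and (6), $\delta_{t+1}-cs_t\le(1-x_t)(\delta_t-cs_{t-1})$, which is (2). The factors $1-x_t$ are nonnegative and $s_0\ge s_T$, so

$$\delta_{T+1}-cs_T\le P(\delta_1-cs_0)\le P(\delta_1-cs_T).$$

This is (3). ∎

### A.2 Proof of Theorem 1

Set

$$r=\frac MT,\qquad u=\frac MN,\qquad\varepsilon=\frac{K\ln(1/r)}{T},\qquad y=\frac{rx_0}{\varepsilon}.$$

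Then $r\le u<1$ and $C(M)=e^y$, and the claim reads

$$\delta_{T+1}\le e^{y-x_0/\varepsilon}\,\delta_1+c\,\frac{2T\varepsilon^2e^{y-2}}{u^2(1-u)}. \tag{7}$$

We have $1-a\le\ln(1/a)=\varepsilon/K\le\varepsilon a$. Thus $1\le1/\beta_t\le1+\varepsilon$, and Lemma 1 applies. We compare (3) with (7) term by term.

**First term.** Summing $\varepsilon x_t\ge\varepsilon x_0a^t\ge x_0(a^{t-1}-a^t)$ over $t$ gives

$$P\le e^{-\sum_{t=1}^Tx_t}\le e^{y-x_0/\varepsilon}.$$

Together with $x_T\le x_0b^T=x_0N/T=\varepsilon y/u$, this already proves (4).

**Second term.** We have $P\ge rP\ge r(1-Tx_0)=r-T\varepsilon y$. The trapezoid bound for the convex function $e^{-z}$ on $[0,\ln(1/r)]$ gives $1-r\le\frac{1+r}{2}\ln(1/r)\le\frac{1+u}{2}T\varepsilon$. Therefore

$$(1-P)(x_T+\varepsilon)\le\frac{T\varepsilon^2}{u}\Big(y+\frac{1+u}{2}\Big)(y+u). \tag{8}$$

Since $e<11/4$, the four positive numbers

$$\frac12\Big(y+\frac{1+u}{2}\Big),\qquad\frac12(y+u),\qquad2u,\qquad e(1-u)$$

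have sum $y+\frac14+\frac{11}{4}u+e(1-u)\le y+3$. By $z\le e^{z-1}$, their product is at most $e^{y-1}$. Equivalently,

$$\Big(y+\frac{1+u}{2}\Big)(y+u)\le\frac{2e^{y-2}}{u(1-u)}.$$

Substituting this into (8) gives the second term of (7). ∎
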